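# Bias, positivity and Toeplitz structure of covariance estimators in Cartesian products of Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The covariance operator of $m$ stacked observations of a centered stationary process is positive semi-definite and block Toeplitz. Its moment estimator from $M\ge m\ge2$ observations is unbiased and positive semi-definite, but not block Toeplitz. We ask whether any estimator, however nonlinear, has all three properties. In every Hilbert space of dimension at least two the answer is no, even if only Gaussian autoregressions of order less than $M$ are admitted. In these spaces, the smallest worst-case relative bias of a positive semi-definite block Toeplitz estimator has order $(m/M)^2$. In infinite dimension we determine it exactly: it is attained by a data taper, and equals $\tan^2(\pi/(2\nu+2))$ whenever $\nu=M/(m-1)$ is an integer. Also in infinite dimension, the moment estimator using all overlapping stacks has the smallest worst-case deviation from Toeplitz form among unbiased positive semi-definite estimators. Finally, in dimension at least two, every positive semi-definite estimator that is unbiased for all centered stationary processes is dominated by $M-m+1$ times this moment estimator.

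**MSC2020 subject classifications:** 62M10, 62R10, 62C20, 47B35.

**Keywords and phrases:** Block Toeplitz operator, data taper, functional time series, lagged covariance operator, minimax bias.

## 1. Introduction

Many procedures in *Functional Time Series Analysis* start by stacking consecutive observations from a Hilbert space $\mathcal H$ into an element of a Cartesian product $\mathcal H^m$, and then estimate the covariance operator of the stack. Fitting autoregressions and moving averages are examples, see [1, 6]. For a stationary process, this operator is positive semi-definite and block Toeplitz. An estimate needs both features if it is to describe a stationary process itself. One would also like the estimator to be unbiased. Each of the customary estimators has only two of these three properties, and this article asks whether that is unavoidable.

**Related work** Kühnert (2022, [17]) studied unbiased moment estimators for stacked processes in general Hilbert spaces, with a parameter controlling how often observations are reused; see also [18]. For real series, the conflict between the divisors $M$ and $M-h$ in sample autocovariances is textbook material [7]. Guyon [15] opted for unbiasedness, and Dahlhaus & Künsch [10] used data tapers to retain positivity with a small bias. Tapers minimizing the bias of spectral estimators were found in [19, 21], and the underlying extremal problem for positive definite sequences and functions goes back to [5, 12].

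These optimality results concern quadratic functions of the data. Many estimators are not quadratic, for instance constrained maximum likelihood estimators [9], Toeplitz approximations of the moment estimator [14], and estimators based on the thresholded complete periodogram [11]. For recent work on autocovariance estimators and bias correction, see [4, 13]. We know of no earlier lower bound for the bias in this problem that covers arbitrary estimators.

General non-existence results for range preserving unbiased estimators [3, 16] rest on the observation that, at a boundary parameter, such an estimator lies on the boundary almost surely. We use this observation too. However, the usual transfer to other parameters by absolute continuity is unavailable here, since the laws at the boundary are singular. Example 2.3 shows that the conclusion can indeed fail.

**Contributions** Let $X_1,\dots,X_M$ be a sample of a centered stationary process in $\mathcal H$. For $2\le m\le M$, put

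$$\mathscr X_t:=(X_t,\dots,X_{t+m-1})^T,\qquad \mathscr C_{\mathscr X}:=\mathbb E(\mathscr X_1\otimes\mathscr X_1).\tag{1.1}$$

Up to indexing, the estimator of $\mathscr C_{\mathscr X}$ in [17] with 'degree of reuse' $p\in\mathbb N$ is

$$\hat{\mathscr C}^{(p)}:=\frac1{\mathscr M}\sum_{j=0}^{\mathscr M-1}\mathscr X_{1+jp}\otimes\mathscr X_{1+jp},\qquad \mathscr M:=\Big\lfloor\frac{M-m}{p}\Big\rfloor+1.\tag{1.2}$$

We show that, if $\dim\mathcal H\ge2$, its failure to be block Toeplitz cannot be repaired without bias. In the worst case over Gaussian autoregressions of order less than $M$, every positive semi-definite estimator has a relative bias of order at least $(m/M)^2$, or deviates from Toeplitz form by order at least $1/M$. If $\dim\mathcal H=\infty$, we solve both extreme cases of this trade-off exactly, for all $m$ and $M$. A data taper is optimal at one end, and $\hat{\mathscr C}^{(1)}$ at the other. For $\dim\mathcal H\ge2$, we also prove that a positive semi-definite estimator which is unbiased for all centered stationary processes must be built from the observed stacks.

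The lower bounds require only measurability. In particular, an estimator may take huge values on rare events in order to cancel its bias. Controlling this possibility is the main difficulty in the proofs.

**Structure** Section 2 gives examples, and Section 3 fixes the notation and our two criteria. Section 4 states the results, Section 5 illustrates them numerically, and Section 6 concludes. Appendix A contains the proofs, and Appendix B treats real-valued processes.

## 2. Motivational examples

**Example 2.1** (Two properties out of three). The estimators (1.2) are unbiased and positive semi-definite, but in general not block Toeplitz. The block Toeplitz operator with lag-$h$ block $(M-h)^{-1}\sum_{t=1}^{M-h}X_t\otimes X_{t+h}$ is unbiased, but can have negative eigenvalues. Replacing the divisor by $M$ restores positivity, and multiplies the expectation of the lag-$h$ block by $1-h/M$.

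**Example 2.2** (Fitting autoregressions). In finite dimension, inserting a positive definite block Toeplitz estimate into the Yule–Walker equations yields a causal model [22]. Inserting $\hat{\mathscr C}^{(1)}$ yields the least squares fit, which can be explosive.

**Example 2.3** (All three properties). Let $\mathcal H=\mathbb R$ and $m=2$. The matrix behind the first step of Burg's algorithm [8] has diagonal and off-diagonal entries

$$\frac1{2(M-1)}\sum_{t=1}^{M-1}(X_t^2+X_{t+1}^2)\qquad\text{resp.}\qquad\frac1{M-1}\sum_{t=1}^{M-1}X_tX_{t+1}.$$

It is unbiased, positive semi-definite and Toeplitz. The same recipe with tensor products fails in $\mathbb R^2$: for $M=2$ and orthonormal $X_1,X_2$, its quadratic form equals $-1$ at $(X_1,-X_2)^T$.

## 3. Definitions and basics

### 3.1. General notation

Throughout, $\mathcal H$ is a real separable Hilbert space, $x\otimes y:=\langle x,\cdot\rangle y$, and

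$$k:=m-1,\qquad n:=M-m+1.$$

Thus $k$ is the largest lag in a stack, and $n$ is the number of observed stacks. We write $\preceq$ for the usual order on self-adjoint operators, and $\mathrm N(0,\Gamma)$ for a centered Gaussian law.

The Schatten norms are denoted by $\|\cdot\|_r$, $1\le r\le\infty$, so that $r=1,2,\infty$ give the nuclear, Hilbert–Schmidt and operator norms. They are allowed to be infinite. The Hilbert–Schmidt inner product is $\langle\cdot,\cdot\rangle_{\mathcal S}$. For orthonormal systems $(f_i)_i$ and $(g_i)_i$,

$$\sum_i|\langle Af_i,g_i\rangle|\le\|A\|_1.\tag{3.1}$$

### 3.2. Stacked covariance operators

For an operator $\mathscr T$ on $\mathcal H^m$, let $T_{ij}$ be its block mapping the $i$th component to the $j$th. Let $\nabla\mathscr T$ be the operator on $\mathcal H^{m-1}$ with blocks $T_{i+1,j+1}-T_{ij}$. Then $\mathscr T$ is *block Toeplitz* if and only if $\nabla\mathscr T=0$. The blocks of $\mathscr C_{\mathscr X}$ are $\mathscr C_{j-i}$, where $\mathscr C_h:=\mathbb E(X_0\otimes X_h)$ is the lag-$h$-covariance operator.

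**Definition 3.1.** *$\mathcal P$ is the class of centered, strictly stationary $\mathcal H$-valued processes with finite second moments. $\mathcal G\subset\mathcal P$ is the class of causal Gaussian autoregressions of order less than $M$ that take values in a finite-dimensional subspace of $\mathcal H$.*

We use two known facts.

**(F1)** One has $\mathscr C_h=\mathscr C_0^{1/2}A_h\mathscr C_0^{1/2}$ with $\|A_h\|_\infty\le1$, see [2]. Hence $\|\mathscr C_h\|_r\le\|\mathscr C_0\|_r$ by Hölder's inequality.

**(F2)** If $E\subseteq\mathcal H$ is finite-dimensional, every positive definite block Toeplitz operator on $E^M$ is the covariance operator of $(X_1,\dots,X_M)^T$ for some $E$-valued process in $\mathcal G$. This process is given by the Yule–Walker equations, see [22].

### 3.3. Estimators, bias and Toeplitz defect

An *estimator* is any map $\hat{\mathscr T}$ from $\mathcal H^M$ to the bounded self-adjoint operators on $\mathcal H^m$ such that $\langle\hat{\mathscr T}(\cdot)v,v\rangle$ is Borel measurable for every $v$. It is *positive* if all its values are positive semi-definite, and *Toeplitz* if all its values are block Toeplitz. Expectations are understood in the weak sense. We fix an arbitrary $r\in[1,\infty]$.

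**Definition 3.2.** *Let $\mathcal Q\subseteq\mathcal P$. The relative bias $b_{\mathcal Q}(\hat{\mathscr T})$ and the Toeplitz defect $\delta_{\mathcal Q}(\hat{\mathscr T})$ are the smallest constants $b,\delta\ge0$ such that, for every process in $\mathcal Q$,*

$$\max_{i,j}\|\mathbb E\hat T_{ij}-\mathscr C_{j-i}\|_r\le b\,\|\mathscr C_0\|_r\qquad\text{resp.}\qquad\mathbb E\|\nabla\hat{\mathscr T}\|_1\le\delta\,k\operatorname{tr}(\mathscr C_0).$$

*They are infinite if the expectations or such constants do not exist. The estimator is unbiased on $\mathcal Q$ if $b_{\mathcal Q}(\hat{\mathscr T})=0$.*

The normalization $k\operatorname{tr}(\mathscr C_0)$ is the trace of each of the two corners of $\mathscr C_{\mathscr X}$ that $\nabla$ compares.

## 4. Main results

### 4.1. General assumptions

**Assumption 4.1.** The integers $m,M$ satisfy $2\le m\le M$, and $\mathcal Q$ is a class of processes with $\mathcal G\subseteq\mathcal Q\subseteq\mathcal P$.

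We study the two quantities

$$b^*:=\inf\{b_{\mathcal Q}(\hat{\mathscr T})\mid\hat{\mathscr T}\text{ is positive and Toeplitz}\},$$

$$\delta^*:=\inf\{\delta_{\mathcal Q}(\hat{\mathscr T})\mid\hat{\mathscr T}\text{ is positive and unbiased on }\mathcal Q\}.$$

### 4.2. Preliminaries

For a taper $a\in\mathbb R^M$, extended by zero to $\mathbb Z$, put $w_h(a):=\sum_ta_ta_{t+h}$. The *tapered estimator* $\hat{\mathscr C}_a$ has blocks $\sum_{t\in\mathbb Z}a_{t+i}a_{t+j}X_{t+i}\otimes X_{t+j}$. Define

$$\varrho_{m,M}:=\max_{\|a\|=1}\ \min_{1\le h\le k}w_h(a)>0,\qquad\beta_{m,M}:=\frac{1-\varrho_{m,M}}{1+\varrho_{m,M}}.\tag{4.1}$$

The following lemma collects the elementary upper bounds. Part (c) is a version of the classical inequalities in [5, 12].

**Lemma 4.1.** *Let $2\le m\le M$.*

(a) *$\hat{\mathscr C}^{(1)}$ is positive and unbiased on $\mathcal P$, and $\delta_{\mathcal P}(\hat{\mathscr C}^{(1)})\le2/n$.*

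(b) *Let $a$ be a maximizer in (4.1), rescaled so that $\|a\|^2=2/(1+\varrho_{m,M})$. Then $\hat{\mathscr C}_a$ is positive and Toeplitz, and $b_{\mathcal P}(\hat{\mathscr C}_a)\le\beta_{m,M}$.*

(c) *One has*

$$\tan^2\frac{\pi}{2\lceil M/k\rceil+2}\ \le\ \beta_{m,M}\ \le\ \tan^2\frac{\pi}{2\lfloor M/k\rfloor+2}\ \le\ \frac{4k^2}{M^2}.$$

*If $\nu=M/k$ is an integer, a maximizer in (4.1) is proportional to $\sin(\pi\lceil t/k\rceil/(\nu+1))$, $1\le t\le M$.*

### 4.3. Incompatibility in dimension at least two

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. If $\dim\mathcal H\ge2$ and $2\le m\le M$, then every positive estimator satisfies*

$$\Big(\frac{M}{m-1}\Big)^2\,b_{\mathcal G}(\hat{\mathscr T})+M\,\delta_{\mathcal G}(\hat{\mathscr T})\ \ge\ c.\tag{4.2}$$

*In particular, no positive Toeplitz estimator is unbiased on $\mathcal G$.*

Together with Lemma 4.1, this immediately gives the following.

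**Corollary 4.1.** *Let Assumption 4.1 hold, and let $\dim\mathcal H\ge2$. Then*

$$c\,\frac{(m-1)^2}{M^2}\le b^*\le4\,\frac{(m-1)^2}{M^2},\qquad\frac cM\le\delta^*\le\frac2{M-m+1}.$$

**Remarks 4.1.** (a) The theorem already applies when the autocovariances and cross-covariances of two real series are estimated jointly. Its lower bound also persists if processes with an unknown mean are added to the model.

(b) The bounds concern the worst case, and the processes used in the proof depend on $M$. We make no claim about the bias at one fixed process as $M\to\infty$, or about mean squared errors.

### 4.4. Exact solutions in infinite dimension

For functional data, no nonlinear construction improves on the best taper.

**Theorem 4.2.** *Let Assumption 4.1 hold, and let $\dim\mathcal H=\infty$. Then $b^*=\beta_{m,M}$, and the tapered estimator in Lemma 4.1 (b) attains this value. In particular, if $\nu=M/(m-1)$ is an integer,*

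$$b^*=\tan^2\frac{\pi}{2\nu+2}.\tag{4.3}$$

*Without this divisibility condition, $b^*\sim\frac{\pi^2}{4}\big(\frac{m-1}{M}\big)^2$ as $m/M\to0$.*

If unbiasedness is kept instead, the optimal estimator is (1.2) with maximal reuse.

**Theorem 4.3.** *Let Assumption 4.1 hold, and let $\dim\mathcal H=\infty$. Then*

$$\delta^*=\delta_{\mathcal Q}(\hat{\mathscr C}^{(1)})=\frac2{M-m+1}.\tag{4.4}$$

**Remarks 4.2.** (a) Neither value depends on $r$ or on $\mathcal Q$. Thus knowing that the process is Gaussian brings no gain.

(b) The choice $p=1$ matters. For $p\ge2$ and $\dim\mathcal H=\infty$ one has $\delta_{\mathcal P}(\hat{\mathscr C}^{(p)})=2$. The triangle inequality gives the upper bound. For equality, let the process run cyclically through $M$ orthonormal vectors, with a uniform starting point and a common random sign. Then $\nabla\hat{\mathscr C}^{(p)}$ is the difference of two positive semi-definite operators with trace $k$ and orthogonal ranges.

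### 4.5. The form of unbiased positive estimators

For deterministic $x_t\in\mathcal H$, write $\boldsymbol x_t:=(x_t,\dots,x_{t+m-1})^T$.

**Theorem 4.4.** *Let $\dim\mathcal H\ge2$ and $2\le m\le M$, and let $\hat{\mathscr T}$ be positive and unbiased on $\mathcal P$. Then, for every $x\in\mathcal H^M$,*

$$\hat{\mathscr T}(x)\preceq\sum_{t=1}^n\boldsymbol x_t\otimes\boldsymbol x_t=n\,\hat{\mathscr C}^{(1)}(x).\tag{4.5}$$

*Consequently, $\hat{\mathscr T}(x)=\sum_{s,t=1}^nW_{st}(x)\,\boldsymbol x_s\otimes\boldsymbol x_t$ for a matrix with $0\preceq W(x)\preceq I_n$, and $\hat{\mathscr T}(x)$ has rank at most $M-m+1$.*

**Remarks 4.3.** (a) The constant in (4.5) is sharp, as the estimator $\boldsymbol x_1\otimes\boldsymbol x_1$ shows.

(b) If $\mathcal H=\mathbb R^d$ with $d\ge2$, such an estimator is never invertible when $M<(d+1)m-1$. The restriction $d\ge2$ is needed, since Example 2.3 can have rank two for $m=M=2$.

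## 5. A numerical illustration

Since the optimal values are explicit, no simulation is required. Table 1 compares them with the relative bias $(m-1)/M$ of the estimator with divisor $M$ in Example 2.1.

**Table 1.** *Rounded values for $M=100$ and $\dim\mathcal H=\infty$.*

| $m$ | 2 | 3 | 6 | 11 | 21 | 51 |
|---|---|---|---|---|---|---|
| Bias with divisor $M$ | .01 | .02 | .05 | .10 | .20 | .50 |
| Smallest bias $b^*$ | .00024 | .00095 | .0056 | .0207 | .0718 | .3333 |
| Smallest defect $\delta^*$ | .0202 | .0204 | .0211 | .0222 | .0250 | .0400 |

For short stacks, nearly all of the usual bias can be removed. Once the stack covers a fixed fraction of the sample, a substantial part is unavoidable.

## 6. Conclusions

**Summary** In dimension at least two, an estimator of a stacked covariance operator cannot be positive, Toeplitz and unbiased on $\mathcal G$. The unavoidable worst-case bias has order $(m/M)^2$. In infinite dimension, two quadratic estimators are exactly optimal among all measurable ones: a tapered estimator if the Toeplitz form is kept, and the moment estimator with maximal reuse if unbiasedness is kept.

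**Outlook** We have not determined the sharp constants in finite dimension. It would also be useful to treat autoregressions of fixed order, and to optimize the bias under a variance constraint. For real series, Appendix B settles the existence question on $\mathcal P$, but not on $\mathcal G$.

## Appendix A: Proofs

**Proof of Lemma 4.1.** (a) Positivity and unbiasedness are clear. The sums telescope to

$$\nabla\hat{\mathscr C}^{(1)}=\frac1n(Y'\otimes Y'-Y\otimes Y),\qquad Y=(X_1,\dots,X_k)^T,\quad Y'=(X_{n+1},\dots,X_{n+k})^T.$$

Hence $\mathbb E\|\nabla\hat{\mathscr C}^{(1)}\|_1\le2k\operatorname{tr}(\mathscr C_0)/n$.

(b) The estimator is the sum of the tensor squares of all stacks of the zero-padded sequence $(a_tX_t)_t$, so it is positive and Toeplitz. Its lag-$h$ block has expectation $w_h(a)\mathscr C_h$. For $|h|\le k$,

$$1-\beta_{m,M}=\varrho_{m,M}\|a\|^2\le w_h(a)\le\|a\|^2=1+\beta_{m,M}.$$

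Now apply (F1).

(c) On the unit sphere of $\mathbb R^\nu$, the maximum of $\sum_{j<\nu}\alpha_j\alpha_{j+1}$ is $\cos(\pi/(\nu+1))$, attained at $\alpha_j\propto\sin(\pi j/(\nu+1))$. Splitting $w_k(a)$ into residue classes modulo $k$ gives $\varrho_{m,M}\le\cos(\pi/(\lceil M/k\rceil+1))$.

Conversely, let $\nu=\lfloor M/k\rfloor$, and put $a_t=\alpha_{\lceil t/k\rceil}/\sqrt k$ for $1\le t\le\nu k$ and $a_t=0$ otherwise. Then

$$w_h(a)=1-\frac hk+\frac hk\cos\frac\pi{\nu+1},\qquad0\le h\le k,$$

so $\varrho_{m,M}\ge\cos(\pi/(\nu+1))$. It remains to use $(1-\cos s)/(1+\cos s)=\tan^2(s/2)$, and $\tan s\le4s/\pi$ on $[0,\pi/4]$. □

For Theorem 4.1, we use the following comparison of measures. If $0\prec\Gamma\preceq\Gamma'$ are matrices, then dividing the densities and applying $\det(I+A)\le e^{\operatorname{tr}A}$ for $A\succeq0$ gives

$$\mathrm N(0,\Gamma)\le\Big(\frac{\det\Gamma'}{\det\Gamma}\Big)^{1/2}\mathrm N(0,\Gamma')\le e^{\frac12\operatorname{tr}(\Gamma^{-1}(\Gamma'-\Gamma))}\,\mathrm N(0,\Gamma').\tag{A.1}$$

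The next lemma allows us to apply (A.1) with a constant independent of $M$.

**Lemma A.1.** *There are even functions $g_0,g_1$ and an absolute constant $K_0$ such that $g_i(0)\le K_0$ and $0\le g_i(0)-g_i(s)\le K_0s^2$ for $i=0,1$, and the following holds for every $M$. The matrices $R_i:=(g_i((t-t')/M))_{t,t'=1}^M$ and the vector $q:=(t^2/M^2)_{t=1}^M$ satisfy*

$$R_0\succ0,\qquad qq^T\preceq R_1,\qquad\operatorname{tr}(R_0^{-1}R_1)\le K_0.$$

*Proof.* Choose a smooth $2\pi$-periodic function equal to $s^2$ on $[0,1]$, with Fourier coefficients $(c_j)_{j\in\mathbb Z}$. Put $K_1:=\sum_j|c_j|^2(1+j^2)^3<\infty$ and

$$g_0(s):=\sum_{j\in\mathbb Z}\frac{e^{\mathrm ijs}}{(1+j^2)^2},\qquad g_1(s):=K_1\sum_{j\in\mathbb Z}\frac{e^{\mathrm ijs}}{(1+j^2)^3}.$$

The bounds on $g_i$ follow from $1-\cos(js)\le j^2s^2/2$. With $f_j:=(e^{\mathrm ijt/M})_{t=1}^M$,

$$R_0=\sum_j(1+j^2)^{-2}f_jf_j^*,\qquad R_1=K_1\sum_j(1+j^2)^{-3}f_jf_j^*,\qquad q=\sum_jc_jf_j.$$

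The Vandermonde vectors $f_0,\dots,f_{M-1}$ are linearly independent, so $R_0\succ0$. The Cauchy–Schwarz inequality gives $qq^T\preceq R_1$. Finally, $R_0\succeq(1+j^2)^{-2}f_jf_j^*$ implies $f_j^*R_0^{-1}f_j\le(1+j^2)^2$. Thus $\operatorname{tr}(R_0^{-1}R_1)\le K_1\sum_j(1+j^2)^{-1}$. □

**Proof of Theorem 4.1.** Suppose that no such $c$ exists. Then there is a sequence of instances $(\mathcal H,r,m,M,\hat{\mathscr T})$ along which the left side of (4.2) tends to zero. All limits below refer to this sequence. Write $b=b_{\mathcal G}(\hat{\mathscr T})$ and $\delta=\delta_{\mathcal G}(\hat{\mathscr T})$. Let $\ell\to\infty$ so slowly that, with $\omega:=k/(M\ell)\to0$,

$$b/\omega^2\to0,\qquad k\delta/\omega\to0.\tag{A.2}$$

Identify a two-dimensional subspace of $\mathcal H$ with $\mathbb R^2$. Let $e_1,e_2$ be its standard basis and $\Pi$ the orthogonal projection onto it.

*Step 1: A noisy straight line is comparable to stationary samples.* Let $\mathcal K$ be the set of positive semi-definite $4\times4$ matrices

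$$\Sigma=\begin{pmatrix}A&B\\B^T&C\end{pmatrix}\qquad\text{with }B^T=-B,$$

that is, with $\Sigma_{13}=\Sigma_{24}=\Sigma_{14}+\Sigma_{23}=0$. Write $\mathbf 1=(1,\dots,1)^T\in\mathbb R^M$, denote the Kronecker product by $\boxtimes$, and put

$$G:=\ell^{-1/2}(\mathbf 1\mathbf 1^T+\ell^{-2}R_0)\boxtimes I_2,\qquad D:=\ell^{-1/2}(\mathbf 1\mathbf 1^T+\ell^{-2}R_1)\boxtimes I_2.$$

Both matrices are block Toeplitz, and $G\succ0$. Since $\mathbf 1^T(\mathbf 1\mathbf 1^T+\ell^{-2}R_0)^{-1}\mathbf 1\le1$, Lemma A.1 gives $\operatorname{tr}(G^{-1}D)\le2+2K_0$. Set $K:=e^{2+2K_0}$.

For $\Sigma\in\mathcal K$, let $\mathbb P_\Sigma$ be the joint law of independent vectors $z\sim\mathrm N(0,\Sigma)$ and $\xi\sim\mathrm N(0,G+2D)$. The law of $\xi$ does not depend on $\Sigma$. We evaluate the estimator at

$$x_t:=\binom{z_1}{z_2}+s_t\binom{z_3}{z_4}+\xi_t,\qquad s_t:=\frac t{M\ell},\quad1\le t\le M.$$

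This sample has covariance matrix $\Gamma=\Lambda+G+2D$, where $\Lambda\succeq0$ has blocks $A+(s_{t'}-s_t)B+s_ts_{t'}C$. Let $\Theta$ be the symmetric block Toeplitz matrix with blocks $A+(s_{t'}-s_t)B-\frac12(s_{t'}-s_t)^2C$. Then

$$\Lambda-\Theta=\frac1{2\ell^2}(q\mathbf 1^T+\mathbf 1q^T)\boxtimes C.$$

As $\pm(q\mathbf 1^T+\mathbf 1q^T)\preceq\ell\,\mathbf 1\mathbf 1^T+\ell^{-1}qq^T$, we have $\pm(\Lambda-\Theta)\preceq D$ whenever $\|\Sigma\|_\infty\le2\sqrt\ell$. For such $\Sigma$,

$$G\ \preceq\ \Gamma^-:=\Theta+G+D\ \preceq\ \Gamma\ \preceq\ \Gamma^+:=\Theta+G+3D.$$

Both $\Gamma-\Gamma^-$ and $\Gamma^+-\Gamma$ are at most $2D$, so (A.1) yields

$$K^{-1}\,\mathrm N(0,\Gamma^-)\le\mathrm N(0,\Gamma)\le K\,\mathrm N(0,\Gamma^+).\tag{A.3}$$

By (F2), the two outer Gaussian laws are sample laws of processes in $\mathcal G$.

*Step 2: Transferring the bias and defect bounds.* Define $J\colon\mathcal H^m\to\mathbb R^4$ and a random matrix $\hat\Sigma$ by

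$$Jv:=\Big(\tfrac12\Pi(v_1+v_m),\ \omega^{-1}\Pi(v_m-v_1)\Big),\qquad\hat\Sigma:=J\hat{\mathscr T}J^*\succeq0.$$

In this step, all error terms are uniform for $\Sigma$ in bounded subsets of $\mathcal K$.

Consider the processes belonging to $\Gamma^\pm$, for which $\operatorname{tr}(\mathscr C_0)=\mathrm O(1)$. Since $s_m-s_1=\omega$, the contribution of $\Theta$ to $J\mathscr C_{\mathscr X}J^*$ is

$$\begin{pmatrix}A-\omega^2C/4&B\\B^T&C\end{pmatrix}.$$

The contributions of $G$ and $D$ are $\mathrm O(\ell^{-1/2})$. Indeed, their constant parts cancel in $v_m-v_1$, and $\omega^{-2}\ell^{-2}(g_i(0)-g_i(k/M))\le K_0$. The bias of $\hat\Sigma$ is $\mathrm O(b/\omega^2)$. By (A.2), $\hat\Sigma$ therefore has expectation $\Sigma+\mathrm o(1)$ under both $\mathrm N(0,\Gamma^\pm)$.

Applying (A.3) to the nonnegative function $y^T\hat\Sigma y$ gives, uniformly for bounded $y\in\mathbb R^4$,

$$K^{-1}y^T\Sigma y-\mathrm o(1)\ \le\ \mathbb E_\Sigma(y^T\hat\Sigma y)\ \le\ Ky^T\Sigma y+\mathrm o(1).\tag{A.4}$$

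Moreover, $\hat\Sigma_{14}+\hat\Sigma_{23}=\omega^{-1}\langle(\hat T_{mm}-\hat T_{11})e_1,e_2\rangle$. By telescoping and (3.1), its absolute value is at most $\omega^{-1}\|\nabla\hat{\mathscr T}\|_1$. Hence (A.2) and (A.3) imply

$$\mathbb E_\Sigma|\hat\Sigma_{14}+\hat\Sigma_{23}|=\mathrm O(k\delta/\omega)=\mathrm o(1).\tag{A.5}$$

*Step 3: The estimator cannot concentrate near the axes.* Fix $\tau:=1/(16K^2)$ and $\sigma:=\tau/(4K^2)$. Write $\mathbb P_*,\mathbb E_*$ for $\Sigma=\operatorname{diag}(1,1,1,\sigma^2)$, and put

$$\kappa:=z_3/z_2,\qquad F:=\{\tau<|\kappa|<1/\tau\}.$$

On $\{|z_3|\le\tau|z_2|\}$, the standard Gaussian density of $(z_2,z_3)$ is at most

$$\frac1{2\pi}\exp\Big(-\frac{z_2^2}4-\frac{z_3^2}{4\tau^2}\Big),$$

which is $2\tau$ times the density of $\mathrm N(0,\operatorname{diag}(2,2\tau^2))$. All positive diagonal matrices belong to $\mathcal K$. Thus, by (A.4), this event contributes at most $4K\tau+\mathrm o(1)$ to $\mathbb E_*\hat\Sigma_{22}$. Exchanging $z_2$ and $z_3$ in the density bound gives the same upper bound for $\{|z_2|\le\tau|z_3|\}$. The lower bound in (A.4) now yields

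$$\mathbb E_*(\hat\Sigma_{22}\mathbf 1_F)\ge K^{-1}-8K\tau-\mathrm o(1)=\frac1{2K}-\mathrm o(1).\tag{A.6}$$

*Step 4: The estimator nearly respects the observed relation $z_3=\kappa z_2$.* For $u\in\mathbb R$, let $\Sigma^u$ be the covariance matrix of the following Gaussian vector: $z_2\sim\mathrm N(0,2)$, $z_3=uz_2$, and $(z_1,z_4)$ is independent of $z_2$ with covariance matrix

$$B_u:=\begin{pmatrix}1+2|u|&-2u\\-2u&1+2|u|\end{pmatrix}\succeq I_2.$$

Then $\Sigma^u\in\mathcal K$, and $y_u:=(0,-u,1,0)^T$ satisfies $y_u^T\Sigma^uy_u=0$.

Under $\mathbb P_*$, the density of $(\kappa,z_2)$ at $(u,s)$ is $(2\pi)^{-1}|s|e^{-(1+u^2)s^2/2}$. Since $|s|e^{-s^2/4}\le1$, it is at most the density of $\mathrm N(0,2)$ at $s$. The pair $(z_1,z_4)$ is independent of $(\kappa,z_2)$. By (A.1), its law is at most $\sigma^{-1}\sqrt{1+4|u|}\,\mathrm N(0,B_u)$ for every $u$. Therefore, by the uniformity in (A.4),

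$$\mathbb E_*(y_\kappa^T\hat\Sigma y_\kappa\mathbf 1_F)\le\frac1\sigma\int_{-1/\tau}^{1/\tau}\sqrt{1+4|u|}\;\mathbb E_{\Sigma^u}(y_u^T\hat\Sigma y_u)\,\mathrm du=\mathrm o(1).\tag{A.7}$$

*Step 5: Contradiction.* We have $\kappa\hat\Sigma_{22}=\hat\Sigma_{23}-(\hat\Sigma y_\kappa)_2$. Since $\hat\Sigma\succeq0$, on $F$ it follows that

$$\tau\hat\Sigma_{22}\le|\hat\Sigma_{14}+\hat\Sigma_{23}|+(\hat\Sigma_{11}\hat\Sigma_{44})^{1/2}+(\hat\Sigma_{22}\,y_\kappa^T\hat\Sigma y_\kappa)^{1/2}.$$

Integrate over $F$, and apply the Cauchy–Schwarz inequality and (A.4)–(A.7). In the limit, we obtain $\tau/(2K)\le K\sigma=\tau/(4K)$, which is false. □

Theorems 4.2 and 4.3 follow from the next lemma. It extracts deterministic tapers from an arbitrary positive estimator.

**Lemma A.2.** *Let $\dim\mathcal H=\infty$ and $2\le m\le M$. Let $\hat{\mathscr T}$ be positive, with $b:=b_{\mathcal G}(\hat{\mathscr T})<\infty$ and $\delta:=\delta_{\mathcal G}(\hat{\mathscr T})$. Then there are numbers $a_{i,t}\ge0$, $1\le i\le m$, $t\in\mathbb Z$, vanishing unless $1\le t\le M$, such that*

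$$\sum_ta_{i,t}^2\le1+b\quad\text{for all }i,\qquad\sum_ta_{i,t}\,a_{j,t+j-i}\ge1-b\quad\text{for }i<j,\tag{A.8}$$

$$\sum_{i=1}^k\sum_t|a_{i+1,t}^2-a_{i,t}^2|\le k\delta.\tag{A.9}$$

*Proof.* We keep $m,M$ fixed and let an auxiliary dimension $N>2M$ tend to infinity. Identify a subspace of $\mathcal H$ with $\mathbb R^N$. Within this proof, $\hat T_{ij}$ denotes the block compressed to this subspace. Put $S:=\sum_i\operatorname{tr}(\hat T_{ii})$. By positivity, $\|\hat T_{ij}\|_1\le S$.

*Step 1: Randomly rotated processes.* Let $U$ be the cyclic shift of the coordinates of $\mathbb R^N$. Let $O$ be Haar distributed on the orthogonal group, and let $\zeta$ and $\varepsilon_t$, $t\in\mathbb Z$, be standard Gaussian vectors, all independent. Put

$$V:=OUO^T,\qquad Z_t:=OU^t\zeta,\qquad X_t:=Z_t+N^{-1/2}\varepsilon_t.$$

Given $O$, the process $(X_t)_t$ is stationary and Gaussian, with $\mathscr C_0=(1+1/N)I_N$ and $\mathscr C_h=V^h$ for $h\ne0$. The covariance matrix of $(X_1,\dots,X_M)$ is positive definite. By (F2), the bounds defining $b$ and $\delta$ therefore apply conditionally on $O$. Since $|\langle A,V^h\rangle_{\mathcal S}|\le N^{1-1/r}\|A\|_r$ for every $h$, we get

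$$\mathbb E\operatorname{tr}(\hat T_{ii})\le(1+b)(N+1),\qquad\mathbb E\langle\hat T_{ij},V^{j-i}\rangle_{\mathcal S}\ge N-b(N+1)\quad(i<j).\tag{A.10}$$

*Step 2: The sample reveals only a truncated shift.* The vectors $Z_1,\dots,Z_M$ are almost surely linearly independent, because their Gram determinant is a nonzero polynomial in $\zeta$. Let $u_1,\dots,u_M$ be their Gram–Schmidt orthonormalization, $P$ the projection onto their span, and $Q:=I_N-P$. Let $\mathfrak F$ be the $\sigma$-algebra generated by $\zeta$, $(\varepsilon_t)_t$ and $Z_1,\dots,Z_M$. The estimator is $\mathfrak F$-measurable. So is $PV^hP$, because

$$\langle V^hZ_s,Z_t\rangle=\langle U^{s+h-t}\zeta,\zeta\rangle.\tag{A.11}$$

Given $\mathfrak F$, the law of $O$ is invariant under left multiplication by orthogonal maps fixing $Z_1,\dots,Z_M$. For $1\le h\le k$, averaging over these maps and using $\operatorname{tr}(V^h)=0$ gives

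$$\mathbb E(V^h\mid\mathfrak F)=PV^hP-\frac{\operatorname{tr}(PV^hP)}{N-M}\,Q.$$

The last term has operator norm at most $2M/N$. Define

$$\Delta:=\frac1N\sum_{j=0}^{2M}\big|\langle U^j\zeta,\zeta\rangle-\operatorname{tr}(U^j)\big|.$$

By (A.11), $\langle V^hu_s,u_t\rangle$ is a function of $(N^{-1}\langle U^j\zeta,\zeta\rangle)_{j=0}^{2M}$, and this function does not depend on $N$. It is bounded by one and is smooth near $(1,0,\dots,0)$, where it equals $\mathbf 1_{\{t=s+h\}}$. Hence it differs from this indicator by at most a constant times $\Delta$. Consequently, for a constant $K_M$ depending only on $M$,

$$\Big\|\mathbb E(V^h\mid\mathfrak F)-\sum_{t=1}^{M-h}u_t\otimes u_{t+h}\Big\|_\infty\le K_M(\Delta+N^{-1}).\tag{A.12}$$

*Step 3: Rare events do not help.* Let $A=\pm(U^j+U^{-j})/2$ and $\theta:=N^{-1/2}\le1/2$. Tilting the law of $\zeta$ by $\exp(\theta\langle A\zeta,\zeta\rangle/2)$ produces $\mathrm N(0,(I_N-\theta A)^{-1})$, whose covariance matrix commutes with $U$. Under the tilted law, $(X_t)_t$ is thus still stationary and Gaussian given $O$, and $\mathscr C_0\preceq3I_N$. By (F2) and the bias bound, the tilted expectation of $S$ is at most $3m(1+b)N$.

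Since $-\log(1-s)-s\le s^2$ for $|s|\le1/2$,

$$\mathbb E\Big(Se^{\frac\theta2(\langle A\zeta,\zeta\rangle-\operatorname{tr}A)}\Big)\le\frac{e^{-\frac\theta2\operatorname{tr}A}}{\sqrt{\det(I_N-\theta A)}}\;3m(1+b)N\le3\sqrt e\,m(1+b)N.$$

Use both signs of $A$ and $|s|\le e^s+e^{-s}$, and sum over $j$. This gives

$$\mathbb E(S\Delta)=\mathrm O(\sqrt N).\tag{A.13}$$

*Step 4: The tapers.* Put $a_{i,t}^{(N)}:=(N^{-1}\mathbb E\langle\hat T_{ii}u_t,u_t\rangle)^{1/2}$ for $1\le t\le M$. By (A.10), their squares sum over $t$ to at most $(1+b)(1+1/N)$.

For $h=j-i>0$, conditioning on $\mathfrak F$ and using (A.10), (A.12) and (A.13) gives

$$1-b-\mathrm o(1)\le\frac1N\sum_{t=1}^{M-h}\mathbb E\langle\hat T_{ij}u_t,u_{t+h}\rangle\le\sum_{t=1}^{M-h}a_{i,t}^{(N)}a_{j,t+h}^{(N)}.$$

The last step uses positivity and the Cauchy–Schwarz inequality. Finally, (3.1) yields

$$\sum_{i=1}^k\sum_{t=1}^M\big|(a_{i+1,t}^{(N)})^2-(a_{i,t}^{(N)})^2\big|\le\frac1N\mathbb E\|\nabla\hat{\mathscr T}\|_1\le k\delta\Big(1+\frac1N\Big).$$

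The arrays $a^{(N)}$ are bounded, and any subsequential limit satisfies (A.8) and (A.9). □

**Proof of Theorem 4.2.** Let $\hat{\mathscr T}$ be positive and Toeplitz, with $b=b_{\mathcal G}(\hat{\mathscr T})<\infty$. Then $\delta=0$ in Lemma A.2, so $a_{i,t}=a_t$ does not depend on $i$. By (A.8) and (4.1),

$$1-b\le\min_{1\le h\le k}w_h(a)\le\varrho_{m,M}\|a\|^2\le\varrho_{m,M}(1+b).$$

Hence $b_{\mathcal Q}(\hat{\mathscr T})\ge b\ge\beta_{m,M}$. Lemma 4.1 (b) shows that this bound is attained, and Lemma 4.1 (c) gives the remaining assertions. □

**Proof of Theorem 4.3.** Let $\hat{\mathscr T}$ be positive and unbiased on $\mathcal Q$, so that $b=0$ in Lemma A.2. By the equality case of the Cauchy–Schwarz inequality, (A.8) forces

$$\sum_ta_{1,t}^2=1,\qquad a_{i,t+i-1}=a_{1,t}\quad\text{for all }i\text{ and all }t\in\mathbb Z.$$

Taking $i=m$ shows that the probability weights $\pi_t:=a_{1,t}^2$ vanish outside $\{1,\dots,n\}$. Now (A.9) gives

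$$\delta_{\mathcal Q}(\hat{\mathscr T})\ge\delta_{\mathcal G}(\hat{\mathscr T})\ge\sum_{t\in\mathbb Z}|\pi_t-\pi_{t-1}|\ge2\max_t\pi_t\ge\frac2n.$$

Lemma 4.1 (a) completes the proof. □

**Lemma A.3.** *Let $\hat{\mathscr T}$ be positive and unbiased on $\mathcal P$, and let $(x_t)_{t\in\mathbb Z}\subset\mathcal H$ be finitely supported. If $\sum_tx_t=0$, then*

$$\sum_{t\in\mathbb Z}\hat{\mathscr T}(x_{t+1},\dots,x_{t+M})=\sum_{t\in\mathbb Z}\boldsymbol x_t\otimes\boldsymbol x_t.\tag{A.14}$$

*Whether or not $\sum_tx_t=0$,*

$$\hat{\mathscr T}(x_1,\dots,x_M)\preceq\sum_{t\in\mathbb Z}\boldsymbol x_t\otimes\boldsymbol x_t.\tag{A.15}$$

*Proof.* Unbiasedness for the zero process gives $\hat{\mathscr T}(0)=0$. Suppose that $\sum_tx_t=0$. Repeat the sequence periodically, with at least $M$ zeros between successive copies, and shift it uniformly over one period. The resulting process belongs to $\mathcal P$, and unbiasedness for it is precisely (A.14). Positivity then implies (A.15).

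In general, let $s:=\sum_tx_t$, and place a run of $L$ entries $-s/L$ far to the right of both the support and the index $M$. The new sequence sums to zero. The right side of (A.15) increases by a positive semi-definite operator of trace $m\|s\|^2/L$. Let $L\to\infty$. □

**Proof of Theorem 4.4.** The argument uses the link between coprime polynomials and controllability that is familiar from systems theory [20].

Fix orthonormal $e,f\in\mathcal H$, a sample $x_1,\dots,x_M$, and $v\in\mathcal H^m$. Extend the sample by $x_s=\alpha_se+\gamma_sf$ for $M<s\le M+k$ and for $-k<s\le0$, and by zero elsewhere.

The $2k$ unknown coefficients on the right affect only the $2k$ numbers $\langle v,\boldsymbol x_t\rangle$ with $n<t\le M+k$. They do so through the linear map

$$(\alpha_s,\gamma_s)_s\mapsto\Big(\sum_s\alpha_s\langle v_{s-t+1},e\rangle+\gamma_s\langle v_{s-t+1},f\rangle\Big)_t,$$

where $v_i:=0$ for $i\notin\{1,\dots,m\}$. Its matrix is a Sylvester matrix, whose determinant is a polynomial in the numbers $\langle v_i,e\rangle,\langle v_i,f\rangle$. For $v=(e,0,\dots,0,f)^T$, it is a permutation matrix. Hence the map is invertible for a dense set of $v$. The same matrix links the coefficients on the left to the numbers $\langle v,\boldsymbol x_t\rangle$ with $-2k<t\le0$.

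For $v$ in this dense set, we can thus choose the extension so that $\langle v,\boldsymbol x_t\rangle=0$ for all $t\notin\{1,\dots,n\}$. Then (A.15) gives

$$\langle\hat{\mathscr T}(x)v,v\rangle\le\sum_{t=1}^n\langle v,\boldsymbol x_t\rangle^2.$$

Both sides are continuous in $v$, which proves (4.5).

Finally, let $A\colon\mathbb R^n\to\mathcal H^m$ have columns $\boldsymbol x_1,\dots,\boldsymbol x_n$, and let $A^+$ be its Moore–Penrose inverse. Since $0\preceq\hat{\mathscr T}(x)\preceq AA^*$, the range of $\hat{\mathscr T}(x)$ lies in that of $A$. Therefore $W:=A^+\hat{\mathscr T}(x)(A^+)^*$ satisfies $\hat{\mathscr T}(x)=AWA^*$ and $0\preceq W\preceq I_n$. □

## Appendix B: Side results

**Proposition B.1.** *Let $\mathcal H\neq\{0\}$ and $2\le m\le M$. A positive Toeplitz estimator that is unbiased on $\mathcal P$ exists if and only if $\dim\mathcal H=1$ and $m=2$.*

*Proof.* By Example 2.3 and Theorem 4.1, it remains to exclude $\mathcal H=\mathbb R$ with $m\ge3$. Suppose that $\hat{\mathscr T}$ is such an estimator. Consider the vectors

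$$u=(0,1,0)^T,\qquad d=(-1,1,0)^T,\qquad v=(-1,2,-1)^T,$$

padded with zeros to length $m$. The Toeplitz form gives

$$Q(x):=\langle\hat{\mathscr T}(x)d,d\rangle=\langle\hat{\mathscr T}(x)u,v\rangle.$$

Any sample can be extended on both sides by moving linearly to zero in $L$ steps. Applying (A.15) and letting $L\to\infty$ yields

$$Q(x)\le\sum_{t=1}^{M-1}(x_{t+1}-x_t)^2.\tag{B.1}$$

An affine sample $x_t=\alpha+\gamma t$ can instead be extended to $(\alpha+\gamma t)\chi(t/L)$, where $L\ge M$ and $\chi$ is smooth, compactly supported and equal to one on $[0,1]$. The squared second differences of this extension sum to $\mathrm O(1/L)$. By (A.15), $\langle\hat{\mathscr T}(x)v,v\rangle=0$. Positivity then gives $Q(x)=0$ for every affine sample.

Now apply (A.14) to

$$x_t=\max(L-|t-L|,0)-\max(L-|t+L|,0),\qquad L\in\mathbb N.$$

This sequence sums to zero, has four kinks, and its squared first differences sum to $4L$. At most $4M$ windows of length $M$ are not affine, and each has $Q\le M$ by (B.1). Hence $4L\le4M^2$, which is false for $L>M^2$. □
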